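# Depth and the cost of anti-aliasing ReLU layers in Convolutional Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The activation layer of a convolutional neural operator (CNO) applies a nonlinearity to a bandlimited function and projects the result back onto the band. In practice it is approximated by upsampling. For the (leaky) ReLU, the resulting aliasing error decays only algebraically in the cost. We determine how far this can be improved on a torus of fixed dimension, when linear filters of unrestricted support are allowed. Let $q_L(\varepsilon)$ be the least number of ReLUs per pixel with which a network of depth $L$ computes the ideal layer with worst-case error $\varepsilon$. We prove that, for small $\varepsilon$,
$$\log q_L(\varepsilon)\asymp \frac{\log(1/\varepsilon)}{L}+\log\log(1/\varepsilon),$$
uniformly in the depth and the resolution. In particular, polylogarithmically many ReLUs per pixel suffice. The upper bound is attained by a convolutional network, while the lower bound allows arbitrary connections and weights. The construction rests on a cubature theorem for semialgebraic functions that needs no assumption on their singularities.

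## 1 Introduction.

A neural operator is defined on functions but is run on samples. The discrepancy between the two versions is its *aliasing error* [2]. Convolutional neural operators (CNOs), introduced by Raonić et al. [1], are designed to remove this error. All their hidden features are bandlimited, so their linear layers can be evaluated exactly from samples.

The nonlinear layer is harder. Following Karras et al. [3], a CNO upsamples, applies the activation $\sigma$ on the finer grid, and downsamples. Proposition 2.1 of [1] shows that this is exact under the assumption that $\sigma$ maps the given band into a larger finite band. The leaky ReLU used in [3] violates this assumption, since $(\cos 2\pi x)_+$ is not smooth. The authors of [1] acknowledge that the assumption holds only approximately (Remark C.1). Their remedies are to upsample further, or to switch to polynomial or rational activations (Remark B.4). The first converges slowly, and the second changes the model.

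This leaves a basic question: *what does it cost to evaluate the ideal ReLU layer of a CNO to a prescribed accuracy?* We make the following contributions, for periodic functions in any fixed dimension.

- We implement the layer with error $\varepsilon$ on all inputs using $\mathrm{polylog}(1/\varepsilon)$ ReLUs per pixel. The implementation consists of a pointwise network, which does not depend on the resolution, between two banks of globally supported filters.
- For every sufficiently large depth $L$, we obtain the cost $\varepsilon^{-A/L}\,\mathrm{polylog}(1/\varepsilon)$ with an absolute constant $A$.
- We prove that *every* ReLU network of depth $L$ needs at least of order $\max\{\varepsilon^{-1/(2L)},\log(1/\varepsilon)\}$ units per pixel, at every resolution. Hence no choice of filters or sampling points lets a single ReLU stage beat an algebraic rate.
- As a tool, we show that the integral of a $[0,1]$-valued semialgebraic function over the unit cube can be computed to $n$ bits in time polynomial in both $n$ and the dense input size.

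Proofs are given in the supplementary material (**SM**).

## 2 Implementations of the Activation Layer.

**Setting.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $L^2$ norm $\|\cdot\|$. For an integer $w\ge1$, let $\mathcal B_w$ be the space of real trigonometric polynomials with frequencies in $\{-w,\dots,w\}^d$, and let $P_w$ be the orthogonal projection onto it. A function in $\mathcal B_w$ is stored on the grid $G_s=(s^{-1}\mathbb Z/\mathbb Z)^d$, where $2w<s\le4w$. We call the $s^d$ grid points *pixels*.

Throughout, $A$ denotes absolute constants and $C$ denotes constants depending only on $d$. Their values may change between occurrences. Logarithms are to base 2.

**Activation Layer.** The ideal layer is
$$\Sigma:\mathcal B_w\to\mathcal B_w,\qquad \Sigma f=P_w(f_+),\qquad t_+=\max\{t,0\}.$$
For the leaky ReLU $\sigma$ with slope $\lambda\in[0,1)$, we have $P_w\sigma(f)=\lambda f+(1-\lambda)\Sigma f$. All results therefore carry over, with errors multiplied by $1-\lambda$.

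**Networks and Cost.** A *ReLU network of depth $L$* has its units arranged in at most $L$ layers. Each unit takes the positive part of an affine function of the input and of units in earlier layers. The output is an affine function of the input and of all units. The *size* is the number of units. The network is *bias-free* if all these affine functions are linear.

Let $q_L(\varepsilon;w,s)$ be the least value of $\mathrm{size}(\Phi)/s^d$ over all ReLU networks $\Phi:\mathcal B_w\to\mathcal B_w$ of depth $L$ such that
$$\|\Phi f-\Sigma f\|\le\varepsilon\qquad\text{whenever }\|f\|\le1 .$$
The left side is the aliasing error of [2, Definition 3.1]. The layer of [1] with upsampling factor $N$, and with ideal or windowed filters, has depth 1 and $N^d$ units per pixel.

**Convolutional Implementations.** Our construction has the special form $\Phi=\mathcal D\circ\phi\circ\mathcal U$. Here one network $\phi:\mathbb R^p\to\mathbb R^p$ is applied at every pixel, and
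$$\mathcal Uf(x)=\big((\kappa_i\star f)(x)\big)_{i\le p}\quad(x\in G_s),\qquad \mathcal Dv=\sum_{x\in G_s}\sum_{i\le p}v_i(x)\,\kappa_i'(\cdot-x) \tag{2.1}$$
are filter banks with kernels $\kappa_i,\kappa_i'\in\mathcal B_w$. Like the ideal sinc filters of [1], these kernels have global support.

## 3 Upper and Lower Bounds.

**Theorem 3.1.** *Let $0<\varepsilon\le1/4$ and $L\ge C$. There is a bias-free ReLU network $\phi:\mathbb R^p\to\mathbb R^p$ of depth $L$ with*
$$p+\mathrm{size}(\phi)\le \varepsilon^{-A/L}\log^C(1/\varepsilon)$$
*and with the following property. For all $w$ and $s$ there are filter banks (2.1) such that*
$$\|\mathcal D\phi(\mathcal Uf)-\Sigma f\|\le\varepsilon\|f\|\qquad\text{for all }f\in\mathcal B_w .$$

The proof is in **SM** C. Since $\Sigma$ commutes with all translations of $\mathbb T^d$, the implementation does so up to an error $2\varepsilon\|f\|$.

A general network could try to save units by sharing work among pixels. The next theorem, proved in **SM** D, limits any such saving.

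**Theorem 3.2.** *Let $0<\varepsilon\le1/C$. Let $\Phi:\mathcal B_w\to\mathcal B_w$ be a ReLU network of depth $L$ with $\|\Phi f-\Sigma f\|\le\varepsilon$ whenever $\|f\|_\infty\le1$. Then*
$$\frac{\mathrm{size}(\Phi)}{s^d}\ge\frac1C\max\big\{\varepsilon^{-1/(2L)},\ \log(1/\varepsilon)\big\}.$$

**Corollary 3.3.** *For all $L\ge1$, all $w,s$ and all $0<\varepsilon\le1/C$,*
$$\log q_L(\varepsilon;w,s)\asymp\frac{\log(1/\varepsilon)}L+\log\log(1/\varepsilon),$$
*with constants depending only on $d$. In particular, depth of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ is necessary and sufficient for polylogarithmic cost.*

The construction extends to a whole CNO with the (leaky) ReLU. Write it as
$$\mathcal G=\mathcal A_H\circ\Sigma_H\circ\cdots\circ\Sigma_1\circ\mathcal A_0 .$$
Each $\mathcal A_i$ is an affine map between spaces of multi-channel bandlimited functions. Each $\Sigma_i$ applies the ideal layer to some channels and passes on the others, which accounts for skip connections.

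**Corollary 3.4.** *Suppose that $\Lambda\ge1$ bounds the $L^2$ Lipschitz constant of every $\mathcal A_i$ and every $\|\mathcal A_i(0)\|$. For $0<\varepsilon\le1/4$, the activation layers of $\mathcal G$ can be replaced by convolutional implementations with at most $(\log(1/\varepsilon)+H\log2\Lambda)^C$ units per pixel and channel, so that the resulting network satisfies*
$$\|\widetilde{\mathcal G}f-\mathcal Gf\|\le\varepsilon(1+\|f\|)\qquad\text{for all bandlimited inputs }f .$$

Both corollaries are proved in **SM** E.

## 4 Integration of Semialgebraic Functions.

Taylor expansion reduces Theorem 3.1 to the evaluation of integrals $\int_{[0,1]^d}p(y)_+\,y^\beta\,dy$. The polynomial $p$ depends on the input, its degree grows with the accuracy, and its zero set may be singular or nearly singular. We need a cubature whose cost is insensitive to these degeneracies.

A *description* of a set is a Boolean formula in sign conditions on integer polynomials. Polynomials are written densely, by listing all coefficients up to the total degree in binary. The *size* of a description is its bit length. A function is described through its graph. We say that a computation is *in NC* if it runs in polynomial time and also has Boolean circuits of polynomial size and polylogarithmic depth.

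**Theorem 4.1.** *There are quadrature rules $\mathcal Q_n$ on $[0,1]$, $n\ge1$, each with at most $An^2$ dyadic nodes of at most $An$ bits and with nonnegative weights of sum at most 1, for which the following holds.*

*Let $h:\mathbb R^\ell\times[0,1]^d\to[0,1]$ have a description of size $\tau$, and put $S=\tau^{(\ell+2)^C}$. There are at most $S$ functions $h_i:\mathbb R^\ell\times[0,1]^d\to[0,1]$, with descriptions of size at most $S$, such that for all $c\in\mathbb R^\ell$ and all $n$,*
$$\Big|\int_{[0,1]^d}h(c,x)\,dx-\sum_i\mathcal Q_n^{\otimes d}\,h_i(c,\cdot)\Big|\le S\,2^{-n}. \tag{4.1}$$
*For $\ell=0$ and fixed $d$, the descriptions of the $h_i$ can be computed from that of $h$ in NC.*

**Corollary 4.2.** *Fix $d$. Given a description of size $\tau$ of a function $h:[0,1]^d\to[0,1]$, one can compute $\int h$ with error $2^{-n}$ in time polynomial in $\tau$ and $n$. In particular, this holds for volumes of semialgebraic subsets of the cube.*

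The proofs are in **SM** B. The difficulty is that integrating out one variable exactly produces transcendental functions. We instead replace the innermost integral by a quadrature sum whose nodes depend semialgebraically on the other variables. Every *single term* of this sum is again semialgebraic, and we give each term its own subdivision in the next variable. Only analyticity in one variable at a time is then needed, and Schottky's theorem supplies it with an absolute bound.

## 5 Discussion.

**Summary.** The slow decay of the aliasing error in a ReLU CNO comes from the use of a single nonlinear stage. Deeper implementations reduce the cost from a power of $1/\varepsilon$ to a power of $\log(1/\varepsilon)$, uniformly in the resolution. Corollary 3.3 determines the trade-off at every depth, up to constant factors in the exponents.

**Comparison to Related Work.** Bartolucci et al. [2] allow a controlled aliasing error in their notion of $\varepsilon$-ReNO, and our results quantify the cost of such control. Michaeli et al. [4] obtain exactness by using polynomial activations. For the ReLU, Fanaskov and Oseledets [5] compute the aliasing of a single harmonic, and Rodríguez-Muñoz and Torralba [6] bound aliasing by polynomial approximation. Closest in spirit to our construction is the anti-aliasing method of Parker et al. [7], which integrates the nonlinearity exactly along a piecewise linear model of a one-dimensional signal.

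Replacing an integral of ReLUs by a finite sum of ReLUs is the zonoid approximation problem, whose sharp rates are algebraic [8, 9]. Deep networks achieve polylogarithmic cost for analytic functions of a fixed number of variables [10]. That result does not apply here, since our local integrals are not analytic in the coefficients of $p$ and the number of coefficients grows.

The exponent $1/(2L)$, obtained by comparing curvature with the number of linear pieces, is known for a fixed smooth function [11, 12]. Applied directly, that argument bounds the *total* size by $\varepsilon^{-1/(2L)}$ from below, which says nothing per pixel at high resolution. Theorem 3.2 gains the factor $s^d$ by combining region counting [13] with strong convexity in a number of directions proportional to $s^d$.

The network assembly uses known devices: bit extraction [14], a median to discard failed extractions [15], and simulation of Boolean circuits [16]. Theorem 4.1 is inspired by the analytic parametrizations of Yomdin [17] and of Binyamini and Novikov [18], and the idea of exploiting omitted values comes from [18]. Saye [19] gives a practical quadrature by dimension reduction for polynomially defined domains. Lairez, Mezzarobba and Safey El Din [20] compute the volume of a *fixed* semialgebraic set in time quasi-linear in the precision. We need a bound that is polynomial in the input size as well, and we do not know an earlier statement of it.

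**Limitations and Future Work.** The construction uses quantifier elimination and large weights, and $C$ grows rapidly with $d$. It is not proposed as a practical layer, and we report no experiments. Our cost counts nonlinear units; the filter banks take a further $O(p\log s)$ operations per pixel by FFT. The lower bound concerns networks of (leaky) ReLU units. We do not determine the best constant $A$, nor the best power of $\log(1/\varepsilon)$.

---

# Supplementary Material

## A Auxiliary results

We use the following published results.

**(QE) Quantifier elimination** [21, Part I, Theorem 1.2]. Consider a first-order formula over $\mathbb R$ of size $\tau$, with $k\ge1$ free variables and a bounded number of quantifiers. The set it defines has a description in disjunctive normal form of size $\tau^{O(k)}$. If $k$ is also bounded, this description can be computed in NC.

**(TC) Arithmetic by threshold circuits** [22]. Iterated sums, iterated products and comparisons of binary integers have threshold circuits of constant depth and polynomial size.

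**(BF) Budan–Fourier theorem** [23, Chapter 2]. Let $Q\ne0$ be a real polynomial. Let $\mathrm{Var}_Q(a)$ be the number of sign changes in $Q(a),Q'(a),Q''(a),\dots$, with zeros omitted. Then $Q$ has at most $\mathrm{Var}_Q(a)-\mathrm{Var}_Q(b)$ roots in $(a,b]$. In particular, $\mathrm{Var}_Q$ takes distinct values at distinct real roots.

**(S) Schottky's theorem** [24, Chapter XII]. If $F$ is holomorphic on the unit disc, omits the values 2 and 3, and satisfies $|F(0)|\le1$, then $|F(z)|\le A_0$ for $|z|\le1/2$. The constant $A_0$ is absolute.

## B Proof of Theorem 4.1 and Corollary 4.2

### B.1 The quadrature rule

Let $\mathcal F$ be the class of functions that are holomorphic on the strip $0<\operatorname{Re}z<1$, omit the values 2 and 3 there, and map $(0,1)$ into $[0,1]$.

**Lemma B.1.** *There are rules $\mathcal Q_n$ of the form stated in Theorem 4.1, with nodes in $(0,1)$, such that $|\int_0^1F-\mathcal Q_nF|\le2^{-n}$ for all $F\in\mathcal F$.*

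*Proof.* We use composite Gauss quadrature on a geometric mesh, as in [25]. By (S), $|F|\le A_0$ on the disc with center $x\in(0,1)$ and radius $\frac12\min\{x,1-x\}$.

Let $\nu\ge2$. Discarding $[0,2^{-\nu}]$ and $[1-2^{-\nu},1]$ costs at most $2^{1-\nu}$. For $1\le j<\nu$, bisect the interval $[2^{-j-1},2^{-j}]$ and its mirror image about $1/2$. Each resulting piece has half-length $\rho=2^{-j-3}$, and $|F|\le A_0$ on the concentric disc of radius $2\rho$. On that piece, $F$ is therefore within $2A_02^{-\nu}$ of its Taylor polynomial of degree $\nu-1$.

Apply the $\nu$-point Gauss rule on every piece. It has positive weights and integrates this Taylor polynomial exactly, so the total error is at most $A2^{-\nu}$. Finally, round the nodes to multiples of $4^{-\nu}$. Cauchy's estimate gives $|F'|\le A_02^{\nu+1}$ on $[2^{-\nu},1-2^{-\nu}]$, so rounding costs at most $A2^{-\nu}$. Take $\nu=n+A$. ∎

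### B.2 Breakpoints in one variable

Let the graph of $g:[0,1]\to[0,1]$ be given by sign conditions on real polynomials $P_i(x,v)$. Let $P$ be the product of $(v-2)(v-3)$ and of all $P_i$ that are not identically zero. Then $P(x,g(x))=0$ for all $x$, since otherwise the graph would contain an open set. For $z\in\mathbb C$ put
$$V_z=\{v\in\mathbb C:P(z,v)=0\}.$$

Call $\zeta\in\mathbb C$ *regular* if there is $r>0$ such that, whenever $|z-\zeta|<r$ and $v,v'\in V_z$,
$$|v|\le1/r,\qquad\text{and either } v=v'\text{ or }|v-v'|\ge r. \tag{B.1}$$
The set $Z\subset[0,1]$ of *breakpoints* consists of $0$, $1$, the discontinuities of $g$, and those real parts of non-regular points that lie in $[0,1]$.

**Lemma B.2.** *The set $Z$ is finite. If $a<b$ are consecutive breakpoints, then $t\mapsto g(a+t(b-a))$, $0<t<1$, extends to a member of $\mathcal F$.*

*Proof.* A semialgebraic function of one variable has finitely many discontinuities. Regard the square-free part of $P$ as a polynomial in $v$. Its leading coefficient and its discriminant are nonzero polynomials in $z$. Away from their zeros, the roots are simple and vary continuously, so all such points are regular. Hence $Z$ is finite.

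Let $\zeta$ be regular, with $r$ as in (B.1). Then $V_\zeta$ is finite. Surround each of its points by an open disc of radius $r/3$. For $z$ close to $\zeta$, Rouché's theorem shows that each disc contains a constant number $\mu\ge1$ of roots of $P(z,\cdot)$, counted with multiplicity. By (B.1) these roots coincide. Their common value
$$\frac1{2\pi i\mu}\oint v\,\frac{\partial_vP(z,v)}{P(z,v)}\,dv$$
is holomorphic in $z$. For $z$ close to $\zeta$ there are no other roots, because $P(\zeta,\cdot)$ does not vanish on the compact part of $\{|v|\le1/r\}$ outside the discs.

Thus $\{P=0\}$ is a finite covering of the strip $a<\operatorname{Re}z<b$. The strip is simply connected, so this covering is a disjoint union of graphs of holomorphic functions. The constants 2 and 3 are two of these functions. Since $g$ is continuous on $(a,b)$ and has values in $[0,1]$, it agrees there with a third one. By disjointness, that function omits 2 and 3. ∎

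### B.3 Eliminating one integral

Let $g:\mathbb R^\ell\times[0,1]^d\to[0,1]$ have a description of size $\tau$, with polynomials $P_i$. Single out one of the last $d$ variables, call it $x$, and write $g=g(u,x)$. Let $Z_u$ be the set of breakpoints of $g(u,\cdot)$, formed with the polynomials $P_i(u,\cdot,\cdot)$.

**Describing the breakpoints.** Write complex numbers as pairs of reals. The condition $v\in V_z$ reads
$$v\in\{2,3\}\quad\text{or}\quad\exists x',v'\in\mathbb R:\ \bigvee_i\big[P_i(u,z,v)=0\ \wedge\ P_i(u,x',v')\ne0\big].$$
This is correct for every $u$, including those for which some $P_i(u,\cdot,\cdot)$ vanish identically. Regularity and continuity each need a bounded number of further quantifiers. So (QE) gives a description of $\{(u,a):a\in Z_u\}$. Denote its polynomials by $Q_1(u,a),Q_2(u,a),\dots$.

**Naming the breakpoints.** Every $a\in Z_u$ is a root of some $Q_i(u,\cdot)\not\equiv0$, since otherwise $Z_u$ would contain an interval. The *name* of $a$ is the pair $(i,j)$, where $i$ is the least such index and $j=\mathrm{Var}_{Q_i(u,\cdot)}(a)$. By (BF), distinct points of $Z_u$ have distinct names.

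The number of names is polynomial in the size of the description of $Z$. Having a given name is a Boolean condition on the signs of the derivatives $\partial_a^kQ_{i'}(u,a)$. This condition has a formula of polynomial size, because counting does.

**The children of $g$.** For each name $(i,j)$ and $t\in[0,1]$, define
$$g_{ij}(u,t)=(b-a)\,g\big(u,a+t(b-a)\big)$$
if $Z_u$ contains a point $a<1$ with that name, where $b$ is the successor of $a$ in $Z_u$. Otherwise put $g_{ij}(u,t)=0$. These functions have the same domain as $g$ and take values in $[0,1]$. The lengths $b-a$ sum to 1, so Lemmas B.1 and B.2 give, for every $u$ and $n$,
$$\Big|\int_0^1g(u,x)\,dx-\sum_{i,j}\mathcal Q_n\,g_{ij}(u,\cdot)\Big|\le2^{-n}. \tag{B.2}$$

The graph of $g_{ij}$ is defined from the descriptions of $g$ and $Z$ with a bounded number of quantifiers. After a second use of (QE), the number of children and their sizes are at most $\tau^{C(\ell+2)^2}$.

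For $\ell=0$, the whole step is in NC. Apart from (QE), it only assembles formulas, differentiates polynomials in boundedly many variables, and splits them into real and imaginary parts. All names are treated in parallel.

### B.4 Conclusion

*Proof of Theorem 4.1.* Let $\mathcal H_d=\{h\}$. For $k=d,\dots,1$, let $\mathcal H_{k-1}$ be the list of all children, with respect to $x_k$, of all members of $\mathcal H_k$. Fix $c$. For each $g\in\mathcal H_k$, integrate $g(c,\cdot)$ exactly in $x_1,\dots,x_k$ and apply $\mathcal Q_n$ in the other $d-k$ variables. Let $E_k$ be the sum of these numbers over $\mathcal H_k$.

The weights are nonnegative with sum at most 1, so (B.2) gives
$$|E_k-E_{k-1}|\le|\mathcal H_k|\,2^{-n}.$$
Now $E_d$ is the integral in (4.1), and $E_0$ is the sum in (4.1) for the list $(h_i)=\mathcal H_0$. There are only $d$ generations. Hence $\sum_k|\mathcal H_k|$ and all sizes are at most $\tau^{(\ell+2)^C}$, and for $\ell=0$ the computation is in NC. ∎

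*Proof of Corollary 4.2.* Apply Theorem 4.1 with $\ell=0$ and with $n+\lceil\log S\rceil+2$ in place of $n$. By (QE), compute descriptions of the sets $\{(t,v):v\le h_i(t)\}$. Bisection then evaluates every $h_i$ at every node to any polynomial number of bits. Gauss nodes and weights can be computed to the same precision in polynomial time. ∎

## C Proof of Theorem 3.1

### C.1 Reduction to one cell

For an integer $R\ge0$, let $J$ be the number of multi-indices $\alpha\in\mathbb N_0^d$ with $|\alpha|\le R$. For $c\in\mathbb R^J$ and $|\beta|\le R$, put
$$p_c(y)=\sum_{|\alpha|\le R}c_\alpha y^\alpha,\qquad I_\beta(c)=\int_{[0,1]^d}p_c(y)_+\,y^\beta\,dy .$$

**Lemma C.1.** *Suppose that $|\phi_\beta(c)-I_\beta(c)|\le\delta|c|_1$ for all $c$ and all $|\beta|\le R$. Let $N\ge1$ be an integer, and let $\phi$ consist of $N^d$ parallel copies of $(\phi_\beta)_\beta$, so that $p=N^dJ$. For all $w,s$ there are filter banks (2.1) with*
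$$\|\mathcal D\phi(\mathcal Uf)-\Sigma f\|\le e^{2\pi d}\big(2N^{-R-1}+\delta\big)\|f\| .$$

*Proof.* Put $M=Ns$. For $f\in\mathcal B_w$ and $x\in G_M$, let $c_\alpha(f;x)=M^{-|\alpha|}\partial^\alpha f(x)/\alpha!$, so that $f(x+y/M)=\sum_\alpha c_\alpha(f;x)y^\alpha$. Write $c(f;x)$ for the vector of coefficients with $|\alpha|\le R$. Define $\Phi f\in\mathcal B_w$ by
$$\langle\Phi f,g\rangle=M^{-d}\sum_{x\in G_M}\sum_{|\beta|\le R}\phi_\beta\big(c(f;x)\big)\,c_\beta(g;x)\qquad(g\in\mathcal B_w).$$
Treat the $N^d$ cosets of $G_s$ in $G_M$ as separate groups of channels. Then $\Phi=\mathcal D\circ\phi\circ\mathcal U$, where the kernels are multiples of translated derivatives of the Dirichlet kernel.

Let $\|\cdot\|_G$ be the root mean square over $G_M$. It agrees with $\|\cdot\|$ on $\mathcal B_w$, because $M>2w$. Since $2\pi w/M\le\pi/N$, we get $\|c_\alpha(f;\cdot)\|_G\le(\pi/N)^{|\alpha|}\|f\|/\alpha!$. Therefore the sums
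$$X_f=\sum_\alpha|c_\alpha(f;\cdot)|,\qquad Y_f=\sum_{|\alpha|>R}|c_\alpha(f;\cdot)|$$
satisfy $\|X_f\|_G\le e^{\pi d}\|f\|$ and $\|Y_f\|_G\le e^{\pi d}N^{-R-1}\|f\|$.

We have
$$\langle\Sigma f,g\rangle=M^{-d}\sum_{x\in G_M}\int_{[0,1]^d}f(x+y/M)_+\,g(x+y/M)\,dy .$$
Replacing $f$ and $g$ by their Taylor polynomials changes the term at $x$ by at most $(Y_fX_g+X_fY_g)(x)$. The term then equals $\sum_\beta I_\beta(c(f;x))\,c_\beta(g;x)$. Replacing $I_\beta$ by $\phi_\beta$ changes it by at most $\delta X_f(x)X_g(x)$. Apply Cauchy–Schwarz on $G_M$ and take the supremum over $\|g\|\le1$. ∎

### C.2 A network for one cell

**Proposition C.2.** *Let $n\ge C$ and $1\le T\le n$ be integers, let $R=dT$, and let $|\beta|\le R$. There is a bias-free ReLU network $\phi_\beta$, of depth at most $AT+C\log^C(2T)$ and size at most $2^{An/T}n^C$, such that*
$$|\phi_\beta(c)-I_\beta(c)|\le2^{-n}|c|_1\qquad\text{for all }c\in\mathbb R^J.$$

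*Proof.* Note that $J\le(2T)^C$. Put $b=\lceil3n/T\rceil$ and $\Delta=2^{-bT}$, so that $16^{-n}\le\Delta\le8^{-n}$. Let
$$h(c,y)=y^\beta\min\{1,p_c(y)_+\},\qquad I(c)=\int_{[0,1]^d}h(c,y)\,dy .$$
The function $I$ is 1-Lipschitz for $|\cdot|_1$ and equals $I_\beta$ when $|c|_1\le1$.

In Steps 1 and 2 we assume that every $(c_\alpha+2)/4$ is a multiple of $\Delta$ in $[0,1)$, given by its binary digits.

**Step 1: obtaining the cubature.** We need the functions $h_i$ of Theorem 4.1, with descriptions in disjunctive normal form of the sets $\{v\le h_i\}$. These take one more use of (QE). Let $S$ bound their number, their sizes and the factor in (4.1).

If $c$ is kept as a parameter, then $\ell=J$ and $h$ has a description of size at most $2^{(2T)^C}$. Hence $S\le2^{(2T)^{C_1}}$ for some $C_1=C_1(d)$. There are two cases.

- If $(2T)^{C_1}\le n/T$, we hard-wire these descriptions into the circuit. Then $S\le2^{n/T}$.
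- Otherwise $n\le(2T)^{C_1+1}$. We substitute the given $c$ into $h$ and clear denominators, which gives a description of size $n^C$ with $\ell=0$. By Theorem 4.1 and (QE), a Boolean circuit of size $n^C$ and depth $\log^Cn\le C\log^C(2T)$ computes the required descriptions from the digits of $c$. We pad them to a fixed format, adding zero functions if needed. Then $S\le n^C$.

In both cases $S\le2^n$, since $n\ge C$.

**Step 2: evaluating the cubature.** For every $i$ and every node $t$ of $\mathcal Q_{3n}^{\otimes d}$, in parallel, we find the largest multiple $v$ of $\Delta$ in $[0,1)$ with $v\le h_i(c,t)$. This takes $T$ rounds. Each round tests all $2^b$ ways of appending $b$ binary digits to the current value of $v$, and keeps the largest candidate that passes.

A test computes the signs of at most $S$ polynomials, each of size at most $S$, at a point with dyadic coordinates of $O(n)$ bits. It then evaluates a disjunctive normal form. By (TC), this takes depth $A$ and size $(Sn)^A$. Selecting the largest passing candidate also takes constant depth.

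Together with Step 1, we obtain a threshold circuit of depth $AT+C\log^C(2T)$ and size $2^{An/T}n^C$. By (4.1), a fixed linear combination of its output bits differs from $I(c)$ by at most
$$S\,8^{-n}+S\Delta\le2\cdot4^{-n}.$$
For an integer $k$ we have $\mathbf 1[k\ge1]=k_+-(k-1)_+$. So a ReLU network of the same depth and twice the size simulates the circuit exactly on Boolean inputs.

**Step 3: extracting digits.** Put $\eta=\Delta/(2J+1)$ and $\theta(t)=(t/\eta)_+-(t/\eta-1)_+$. Call $x\in[0,1)$ *good* if $x\notin\Delta\mathbb Z+[0,\eta)$. For good $x$ and $y\in\Delta\mathbb Z$ we have $\theta(x-y)=\mathbf 1[x\ge y]$. Set $x_0=0$ and
$$x_r=x_{r-1}+2^{-br}\sum_{k=1}^{2^b-1}\theta\big(x-x_{r-1}-k2^{-br}\big),\qquad r=1,\dots,T.$$
Each step is one layer with fewer than $2^{b+1}$ units. For good $x$, induction shows that $x_r$ is $x$ rounded down to a multiple of $2^{-br}$. The values of $\theta$ in step $r$ are then the unary code of the $r$-th digit of $x$ in base $2^b$. Hence the binary digits of $x_T$ are affine functions of the units.

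**Step 4: discarding bad roundings.** Let $c\in\mathbb R^J$ with $|c|_1\le1$. For $k=0,\dots,2J$, apply Step 3 to the numbers
$$(c_\alpha+2)/4+k\eta\in[0,1),$$
and feed the digits to the network of Step 2. Call its output $y_k$.

For each $\alpha$, exactly one $k$ gives a number that is not good. So for at least $J+1$ of the $2J+1$ values of $k$, all coordinates are good. For those $k$, the digits encode a vector $\tilde c$ with $|\tilde c-c|_1\le4J\Delta$, and therefore
$$|y_k-I_\beta(c)|\le2\cdot4^{-n}+4J\Delta\le2^{-n}.$$
The median $\psi(c)$ of $y_0,\dots,y_{2J}$ obeys the same bound, whatever the other $y_k$ are. We compute it with Batcher's sorting network [26], using one ReLU per comparator. This adds depth $A\log^2(2J+1)\le C\log^2(2T)$ and size $n^C$.

**Step 5: homogenization.** Compute $\mu=|c|_1=\sum_\alpha\big((c_\alpha)_++(-c_\alpha)_+\big)$ in one extra layer, and multiply every bias of $\psi$ by $\mu$. The resulting network $\phi_\beta$ is bias-free. It equals $\mu\,\psi(c/\mu)$ for $c\ne0$ and vanishes at $0$. Since $I_\beta$ is positively homogeneous, the claim follows. ∎

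### C.3 Conclusion

*Proof of Theorem 3.1.* Take $n=\lceil\log(1/\varepsilon)\rceil+C$, with $C$ so large that Proposition C.2 applies and $3e^{2\pi d}2^{-n}\le\varepsilon$. Let $A_1\geq 1$ be the absolute constant in the depth bound of that proposition. Put
$$T=\min\{n,\lfloor L/(2A_1)\rfloor\},\qquad R=dT,\qquad N=\lceil2^{n/R}\rceil .$$
For $L\ge C$ we have $T\ge1$, and the depth is at most $L/2+C\log^CL\le L$. Since $N^{-R-1}\le2^{-n}$, Lemma C.1 gives error at most $\varepsilon\|f\|$.

Finally, $N^d\le2^d2^{n/T}$, so
$$p+\mathrm{size}(\phi)\le N^dJ\big(1+2^{An/T}n^C\big)\le\varepsilon^{-A/L}\log^C(1/\varepsilon).$$
The network $\phi$ does not depend on $w$ or $s$. ∎

## D Proof of Theorem 3.2

**Step 1: a large family of inputs.** Put $r=\lfloor w/8\rfloor+1$ and $K=r^d\ge(s/32)^d$. Let $F\ge0$ be the Fejér kernel with coefficients $\hat F(\xi)=\prod_i(1-|\xi_i|/r)_+$. For $c\in\mathbb R^K$, indexed by $j\in\{0,\dots,r-1\}^d$, let
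$$g_c(x)=K^{-1}\sum_jc_jF(x-j/r),\qquad f_c(x)=\tfrac12\cos(2\pi wx_1)+g_c(x).$$
The functions $K^{-1}F(\cdot-j/r)$ sum to 1, so $\|g_c\|_\infty\le|c|_\infty$. Also $\hat F\ge2^{-d}$ on a complete residue system modulo $r$, so Parseval's identity gives
$$\|g_c\|^2\ge4^{-d}|c|_2^2/K. \tag{D.1}$$
We restrict $c$ to $\Omega=[-\frac14,\frac14]^K$. Then $f_c\in\mathcal B_w$ and $\|f_c\|_\infty\le3/4$.

**Step 2: strong convexity.** Let $E(c)=\int(f_c)_+$, which is the mean of $\Sigma f_c$. We claim that for $c,c'\in\Omega$,
$$E(c)+E(c')-2E\Big(\frac{c+c'}2\Big)\ge\frac{|c-c'|_2^2}{CK}. \tag{D.2}$$
Put $u=(f_c+f_{c'})/2$ and $v=(f_c-f_{c'})/2$. Since $(u+v)_++(u-v)_+-2u_+=(|v|-|u|)_+$, the left side equals $\int(|v|-|u|)_+$.

Fix $x_2,\dots,x_d$ and work on the remaining circle. We have $|u|\le3/4$ and $|v|\le1/4$, so Bernstein's inequality shows that $|v|-|u|$ is $2\pi w$-Lipschitz. The extrema of the cosine divide the circle into intervals $Y$ of length $1/(2w)$. The function $u$ changes sign on each $Y$, so it has a zero $z_Y\in Y$. On at least one side of $z_Y$, the interval extends for a length $1/(4w)\ge|v(z_Y)|/(2\pi w)$. Hence
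$$\int_Y(|v|-|u|)_+\ge\frac{v(z_Y)^2}{4\pi w}=\frac{|Y|\,v(z_Y)^2}{2\pi}.$$

Let $\bar v$ be the step function equal to $v(z_Y)$ on $Y$. Since $v$ has degree at most $r-1\le w/8$, the $L^2$ norms on the circle satisfy
$$\|v-\bar v\|\le\frac1{2w}\|v'\|\le\frac\pi8\|v\|.$$
Thus $\|\bar v\|\ge\|v\|/2$. Summing over $Y$ and integrating in $x_2,\dots,x_d$ gives $\int(|v|-|u|)_+\ge\|v\|^2/(8\pi)$. As $v=g_{c-c'}/2$, the claim (D.2) follows from (D.1).

**Step 3: counting regions.** Let $m=\mathrm{size}(\Phi)$. Partition $\Omega$ according to which units of $\Phi$ are positive on the input $f_c$, and let $\mathcal N$ be the number of nonempty classes. By induction over the layers, each class is convex and $c\mapsto\Phi f_c$ is affine on it.

On each class, $E$ is therefore within $\varepsilon$ of the affine function $c\mapsto\int\Phi f_c$. The left side of (D.2) is then at most $4\varepsilon$, so the class has diameter at most $C\sqrt{\varepsilon K}$. A ball of radius $\rho\sqrt K$ in $\mathbb R^K$ has volume at most $(5\rho)^K$, whereas $\Omega$ has volume $2^{-K}$. Consequently, for some $C_2=C_2(d)\ge1$,
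$$\mathcal N\ge(C_2\sqrt\varepsilon)^{-K}. \tag{D.3}$$

First, $\mathcal N\le2^m$. For $\varepsilon\le1/C$, this and (D.3) give
$$m/K\ge\tfrac14\log(1/\varepsilon)\ge1 .$$
Second, each layer cuts every class formed by the earlier layers by at most $m$ affine half-spaces. This produces at most
$$\sum_{i\le K}\binom mi\le(em/K)^K$$
parts. Hence $\mathcal N\le(em/K)^{KL}$, and (D.3) gives $em/K\ge C_2^{-1}\varepsilon^{-1/(2L)}$. Both assertions now follow from $K\ge(s/32)^d$. ∎

## E Proofs of Corollaries 3.3 and 3.4

*Proof of Corollary 3.3.* Since $\|f\|\le\|f\|_\infty$, Theorem 3.2 gives
$$\log q_L\ge\max\Big\{\frac{\log(1/\varepsilon)}{2L},\ \log\log(1/\varepsilon)\Big\}-C,$$
and the constant is absorbed for small $\varepsilon$. For $L\ge C$, the upper bound is Theorem 3.1.

For the boundedly many smaller $L$, use Lemma C.1 with $R=0$, $\phi_0(c)=c_+$, $\delta=0$ and $N=\lceil C/\varepsilon\rceil$. This is the layer of [1] with ideal filters, and it gives $q_L\le q_1\le C\varepsilon^{-d}$. ∎

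*Proof of Corollary 3.4.* Apply Theorem 3.1 with accuracy $\delta=\varepsilon(2\Lambda)^{-H-1}$ and depth $C\lceil\log(1/\delta)\rceil$. This gives the stated cost.

Let $u_i$ and $\tilde u_i$ be the outputs of $\mathcal A_i$ in $\mathcal G$ and in $\widetilde{\mathcal G}$. Each $\Sigma_i$ is 1-Lipschitz and fixes $0$, so its replacement at most doubles norms. By induction,
$$1+\|\tilde u_i\|\le(2\Lambda)^{i+1}(1+\|f\|).$$
Moreover, $\tilde u_0=u_0$ and
$$\|\tilde u_{i+1}-u_{i+1}\|\le\Lambda\big(\|\tilde u_i-u_i\|+\delta\|\tilde u_i\|\big).$$
Summing this recursion gives $\|\tilde u_H-u_H\|\le\delta(2\Lambda)^{H+1}(1+\|f\|)=\varepsilon(1+\|f\|)$. ∎
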